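# Designing Response-Adaptive Trials of Any Size from Small Simulated Trials and Their Mirror Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian trials are usually calibrated by simulating their frequentist operating characteristics at each candidate sample size. Recent methods for generalized posteriors need only two sample sizes, but they exclude response-adaptive randomization and are justified through a proxy to the sampling distribution. We prove that one sample size suffices for group sequential designs whose allocation and stopping rules are arbitrary measurable functions of posterior probabilities. The key object is the *mirror trial*, in which the effect and the hypotheses are both reversed. Under smoothness conditions, the posterior summaries of any trial of size $n\ge n_1$ are within $O(1/n_1)$, in total variation, of a mixture of those from a trial of size $n_1$ and its mirror image, with the effect rescaled. Using $k$ sample sizes gives the rate $n_1^{-k}$, which is optimal for methods that treat the analysis as a black box. Letting $k$ grow shows that simulated trials with $\mathrm{polylog}(1/\eta)$ subjects determine the operating characteristics of arbitrarily large trials to accuracy $\eta$. The results allow a misspecified loss together with temporary censoring.

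## 1 Introduction

A Bayesian trial is typically required to meet targets for power and the type I error rate. These are estimated by simulating the whole trial many times, for every sample size and scenario of interest. Generalized posteriors, which replace the likelihood with a loss function, protect the analysis against misspecification but do nothing to reduce this cost. The cost is especially high under response-adaptive randomization (Thall and Wathen, 2007). Changing the sample size then moves the interim analyses, which changes the allocations and all later data.

Golchi and Willard (2023) reduce the burden by modelling the distribution of posterior summaries, and He et al. (2026) cache summaries across candidate designs. Hagar and Stevens (2025) interpolate logits of posterior probabilities between two simulated sample sizes. Hagar and McGree (2026) extend that method to generalized posteriors. Their theory concerns a normal proxy, and they identify two settings in which it fails: a misspecified loss combined with temporary censoring, and response-adaptive randomization. They leave the latter as an open problem.

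Adaptive allocation can instead be handled by replacing the trial with a Gaussian limit (Hirano and Porter, 2023; Gentile et al., 2026). Such approximations generally have an error of order $n^{-1/2}$ that further simulation does not remove. Park and Yoshida (2023) derive higher-order expansions for batched bandits. To use an expansion directly, one must calculate its coefficients for the model at hand.

We give a design procedure for response-adaptive trials that needs only a trial simulator and the likelihood ratio of the simulation scenario. Its guarantees concern the true sampling distribution and are uniform over allocation rules.

1. Simulation at one sample size $n_1$ recovers power and the type I error rate at all larger sample sizes, for all stopping thresholds, with bias $O(1/n_1)$. With $k$ sample sizes the bias is $O(n_1^{-k})$.
2. For accuracy $\eta$, no simulated trial needs more than $\mathrm{polylog}(1/\eta)$ subjects, however large the trial being designed.
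3. No black-box procedure using $k$ sample sizes has a better rate than that in item 1.

These guarantees hold whenever $\sqrt n$ times the effect is bounded, which is the regime in which sample sizes are chosen.

Several ingredients are classical. Likelihood-ratio reweighting of sequential simulations goes back to Siegmund (1976), and extrapolation across sample sizes to Bickel and Yahav (1988). For non-adaptive statistics, Hall et al. (1999) exploit the parity of Edgeworth polynomials, and Politis et al. (2000) partially symmetrize a subsampling distribution. The mirror trial is an adaptive counterpart of that symmetrization, in which the reflection acts inside the feedback loop of the design. Our proofs use the expansion of Bergström (1951) and the idea of perturbing the data while compensating with a likelihood ratio (Bismut, 1981). Related expansions for independent sums appear in Götze (1981) and Bally and Caramellino (2016).

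Section 2 describes the generalized posteriors, and Section 3 introduces the designs and their mirror images. Section 4 expands the joint sampling distribution. Section 5 gives the design procedure and its guarantees. Examples follow in Section 6 and a discussion in Section 7. Proofs are in the appendices.

## 2 Generalized Posteriors

A trial has finitely many arms and $T$ stages. Stage $t$ enrolls $m_tn$ subjects, where $m_1,\dots,m_T$ are fixed positive integers. We refer to $n$ as the sample size. Subjects in stage $t$ are independently assigned to arm $a$ with probability $w_{t,a}$. The vector $w_t$ lies in a compact subset $\mathcal A_t$ of the simplex, and we write $w=(w_1,\dots,w_T)$.

The complete record $X$ of a subject on arm $a$ includes the arm label and has distribution $F_{\delta,a}$. The scalar $\delta$ indexes a path of simulation scenarios, with $\delta=0$ the null scenario. The analysis need not model these distributions correctly.

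At analysis $t$, each enrolled subject contributes a feature in a separable Hilbert space $\mathcal H$, and $S_t$ is the sum of these features. For $l=1,\dots,L$, the $l$th most recent subject contributes $\phi_{t,l}(X)$. All other subjects contribute $\phi(X)$. This describes temporary censoring under evenly spaced enrollment and bounded follow-up, with $L$ fixed. The generalized posterior for $\theta\in\mathbb R^d$ is
$$
\pi_t(\theta)\propto\pi(\theta)\exp\{-n\mathcal L(S_t/n,\theta)\},\qquad \mathcal L(\cdot,0)=0. \tag{2.1}
$$
An additive loss $\rho$ with learning rate $\omega$ corresponds to $\phi(x)=\rho(x,\cdot)$ and $\mathcal L(\mu,\theta)=\omega\{\mu(\theta)-\mu(0)\}$. Nonlinear $\mathcal L$ accommodates the partial likelihood in Section 6.2. Summaries may be defined arbitrarily when (2.1) is not a proper distribution.

Throughout, $c$ and $C$ are positive constants whose values may change. The symbol $K_j$ denotes a bound of the form $\{C(j+1)\}^{C(j+1)}$, with $C$ independent of $j$. A function whose $j$th derivative is bounded by $K_j$ for every $j\ge0$ is called *Gevrey*. This class contains analytic functions on compact sets and the usual bump functions.

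Define the null feature mean and population loss by
$$
\mu_t=\sum_{r\le t}m_r\sum_a w_{r,a}\,\mathbb E_{0,a}\phi(X),\qquad \Gamma_t(\theta)=\mathcal L(\mu_t,\theta).
$$

**Condition 1.** The prior density is Gevrey, $\pi(0)>0$, and its support lies in an open set $\Omega$. Uniformly in $t$, $w$, $\theta\in\Omega$ and $\|\mu-\mu_t\|<c$,
$$
\Gamma_t(\theta)\ge c\min(|\theta|,|\theta|^2),\qquad \|D^j\mathcal L(\mu,\theta)\|\le K_j\{1+\Gamma_t(\theta)\}\quad(j\ge0).
$$

Thus the pseudo-true parameter under the null does not depend on the allocation, and we have placed it at the origin.

**Condition 2.** For $(\delta,\sigma)$ in a ball $\mathcal B$ about $0\in\mathbb R^{1+p}$, there are measurable maps $g_\sigma$ of the sample space and functions $\Lambda(\cdot,\delta,\sigma)$, with $g_0$ the identity and $\Lambda(\cdot,0,0)=0$, such that:

- for each arm, $e^{\Lambda(\cdot,\delta,\sigma)}F_{0,a}$ is a probability distribution that $g_\sigma$ maps to $F_{\delta,a}$;
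- for $j\ge0$, the $j$th derivatives in $(\delta,\sigma)$ of $\Lambda(x,\delta,\sigma)$, $\phi(g_\sigma x)$ and $\phi_{t,l}(g_\sigma x)$ are bounded by $K_jB(x)$, where $\mathbb E_{0,a}e^{cB(X)}\le C$.

In particular, $\Lambda(x,\delta,0)$ is the log-likelihood ratio of the simulation scenario. The maps $g_\sigma$ are small perturbations of a continuous outcome and are used only in the proofs. For discrete data one takes $p=0$.

## 3 Joint Sampling Distributions under Adaptive Allocation

### 3.1 Posterior Summaries and Decision Rules

The hypotheses are Borel cones $\Theta_1,\dots,\Theta_q\subset\mathbb R^d$, such as "arm 1 is better than control". Analysis $t$ reports a summary $Z_t$ of the evidence for them, and $Z=(Z_1,\dots,Z_T)$. Put $H_t=\nabla^2\Gamma_t(0)$ and $G_t=D_\mu\nabla_\theta\mathcal L(\mu_t,0)$.

**Condition 3.** One of the following holds.

(a) *Exact probabilities.* Each hypothesis is a half-space $\Theta_j=\{b_j^\top\theta>0\}$, and $Z_t$ lists the logits of $\pi_t(\Theta_1),\dots,\pi_t(\Theta_q)$. Uniformly in $t$ and $w$, we have $J_tJ_t^\top\succeq cI$, where
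$$
J_t=(b_1,\dots,b_q)^\top H_t^{-1}G_t\sum_a w_{t,a}\,\mathbb E_{0,a}\big[\partial_\sigma\phi(g_\sigma X)|_{\sigma=0}\big].
$$

(b) *Sampled probabilities.* A fixed number $M$ of independent draws is taken from $\pi_t$, and $Z_t\in\{0,1\}^{qM}$ records which hypotheses contain each draw.

Part (a) asks that perturbing the newest outcomes can move the $q$ summaries in every direction. Part (b) requires neither continuous outcomes nor a rank condition.

A *design* chooses $w_t\in\mathcal A_t$ as a measurable function of $Z_1,\dots,Z_{t-1}$, possibly using independent randomization. The same function is used at every sample size, and it need not be continuous. As in Hagar and McGree (2026), we let the trial run through all $T$ stages and apply stopping rules afterwards. Stopping for success or futility at a given analysis is then an event $\{Z\in A\}$.

### 3.2 The Mirror Trial

Call $\varepsilon$ *admissible* if $\varepsilon=\pm n^{-1/2}$ for a positive integer $n$. Let $P_{\varepsilon,h}$ be the distribution of $Z$ when

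- the sample size is $n=\varepsilon^{-2}$;
- the effect is $\delta=\varepsilon h$;
- the hypotheses are $\theta/\varepsilon\in\Theta_j$, for $j=1,\dots,q$.

For $\varepsilon>0$ this is the actual trial, with $h=\delta\sqrt n$. For $\varepsilon<0$ it is the *mirror trial*: the effect changes sign and each $\Theta_j$ is replaced by $-\Theta_j$.

For one-sided hypotheses, simulating the mirror trial amounts to reversing the effect and passing $1-\tau$ to the design in place of each posterior probability $\tau$. The loss, prior and decision rules are unchanged. Since the reversed probabilities drive the allocations, the mirror trial generally cannot be obtained by reflecting the output of an ordinary simulation.

We fix a bound $\bar h$ and consider $|h|\le\bar h$. Constants may depend on $\bar h$ and on the quantities in Sections 2 and 3.1, including $T$, $L$ and $M$. They never depend on the design, the sample sizes, or the order $k$ below.

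## 4 An Expansion for the Joint Sampling Distribution

### 4.1 Sums and Posterior Probabilities

Our aim is to show that actual and mirror trials lie on one smooth curve through $\varepsilon=0$. We first show this for smooth functions of sums.

**Lemma 1.** *Let $U_0,U_1,\dots$ be independent elements of a separable Hilbert space with $\mathbb Ee^{c\|U_i\|}\le C$, and let $U_1,U_2,\dots$ be identically distributed with mean zero. Suppose $\|D^jf(\varepsilon,y)\|\le K_je^{C\|y\|}$ for all $j\ge0$. For each $k\ge1$ there is a polynomial $Q$ of degree less than $k$ such that*
$$
\Big|\mathbb Ef\Big(\varepsilon,\ \varepsilon\sum_{i=0}^{n-L}U_i\Big)-Q(\varepsilon)\Big|\le K_k|\varepsilon|^k
$$
*for $\varepsilon=\pm n^{-1/2}$ and all $n\ge C$.*

Write $\langle x\rangle=1+\|x\|$. A smooth map is *regular* if
$$
\|D^jf(x)\|\le\{C(j+1)\langle x\rangle\}^{C(j+1)}\qquad(j\ge0).
$$

**Lemma 2.** *Assume Condition 1, and substitute $n=\varepsilon^{-2}$ and $S_t/n=\mu_t+\varepsilon\xi$ in (2.1). For any Borel set $\Theta'$, the posterior probability that $\theta/\varepsilon\in\Theta'$ extends to a regular function of $(\varepsilon,\xi)$ on $\{|\varepsilon|\langle\xi\rangle<c\}$. At $\varepsilon=0$, it is the probability of $\Theta'$ under $\mathcal N(-H_t^{-1}G_t\xi,H_t^{-1})$. If $\Theta'$ is a half-space through the origin, the logit is also regular. All bounds are uniform in $w$.*

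### 4.2 From Fixed to Adaptive Allocations

An adaptive rule can select a different allocation at each value of $Z$. We therefore need an expansion that holds pointwise in $z$ and uniformly in $w$. Densities below refer to Lebesgue measure under Condition 3(a) and counting measure under Condition 3(b).

**Lemma 3.** *Assume Conditions 1–3. For admissible $|\varepsilon|\le c$, the trial can be constructed together with a random weight $\chi\in[0,1]$ so that the following hold for every $k\ge1$.*

*(a) For every design, $\mathbb E(1-\chi)\le K_k|\varepsilon|^k$.*

*(b) For a fixed allocation $w$, the measure $A\mapsto\mathbb E[\chi\,\mathbb I\{Z\in A\}]$ has a density $p_{\varepsilon,h}(z\mid w)$. For each $(z,w,h)$, some polynomial $Q$ of degree less than $k$ satisfies, for all such $\varepsilon$,*
$$
|p_{\varepsilon,h}(z\mid w)-Q(\varepsilon)|\le K_k|\varepsilon|^k\langle z\rangle^{-qT-1}.
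$$

*(c) For a non-randomized design $w(\cdot)$ taking finitely many values, the same measure has density $p_{\varepsilon,h}(z\mid w(z))$.*

### 4.3 Implications for Design across Sample Sizes

**Theorem 1.** *Assume Conditions 1–3. There is a constant $C$ with the following property. Let $k\ge1$, let $\varepsilon_i$ be finitely many admissible values with $|\varepsilon_i|\le1/C$, and let the real numbers $\lambda_i$ satisfy $\sum_i\lambda_i\varepsilon_i^j=0$ for $j=0,\dots,k-1$. Then, for every design and every $|h|\le\bar h$,*
$$
\Big\|\sum_i\lambda_iP_{\varepsilon_i,h}\Big\|_{\mathrm{TV}}\le(Ck^C)^k\sum_i|\lambda_i||\varepsilon_i|^k. \tag{4.1}
$$
*In particular, for all $n\ge n_1\ge C^2$,*
$$
\Big\|P_{1/\sqrt n,\,h}-\frac{1+\sqrt{n_1/n}}2\,P_{1/\sqrt{n_1},\,h}-\frac{1-\sqrt{n_1/n}}2\,P_{-1/\sqrt{n_1},\,h}\Big\|_{\mathrm{TV}}\le\frac C{n_1}. \tag{4.2}
$$

The weights in (4.2) are probabilities. To imitate a large response-adaptive trial, one can toss a biased coin and run either a small trial or its mirror image.

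Hagar and McGree (2026) observe that adaptive allocation prevents $n$ from being factored out of the covariance of the estimators. Theorem 1 avoids this obstacle by separating two roles of the sample size. The dependence on $h=\delta\sqrt n$ can be highly nonlinear, but likelihood ratios recover it exactly. The remaining dependence on $\varepsilon$ is smooth whatever the allocation rule.

## 5 A Design Procedure Based on Small Trials

### 5.1 The Procedure and Its Accuracy

Choose $n_1<\dots<n_k$. Let $\varepsilon_1,\dots,\varepsilon_{2k}$ be the values $\pm n_1^{-1/2},\dots,\pm n_k^{-1/2}$, and define
$$
\lambda_i(\varepsilon)=\prod_{j\ne i}\frac{\varepsilon-\varepsilon_j}{\varepsilon_i-\varepsilon_j},\qquad \lambda^*=\max_{|\varepsilon|\le n_1^{-1/2}}\sum_{i=1}^{2k}|\lambda_i(\varepsilon)|.
$$

**Algorithm 1.** Fix a reference value $|h_0|\le\bar h$ and a number of repetitions $R$.

1. For each $i$, simulate $R$ independent trials with parameters $(\varepsilon_i,h_0)$. Store their data and summaries $Z_{i,r}$.
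2. For any $h$, give trial $(i,r)$ the weight
$$
W_{i,r}(h)=\exp\sum_X\{\Lambda(X,\varepsilon_ih,0)-\Lambda(X,\varepsilon_ih_0,0)\},
$$
where the sum runs over its subjects.
3. Estimate the probability of $\{Z\in A\}$ at sample size $n$ and effect $\delta$ by
$$
\widehat P_{n,\delta}(A)=\sum_{i=1}^{2k}\lambda_i(n^{-1/2})\,\frac1R\sum_{r=1}^RW_{i,r}(\delta\sqrt n)\,\mathbb I\{Z_{i,r}\in A\}.
$$
4. Return the smallest $n$, with accompanying stopping thresholds, for which the estimated type I error rate and power meet their targets.

No posterior is computed after Step 1. The procedure does not use pseudo-true parameters, sandwich variances or expansion coefficients.

Let $\mathcal C$ be a countable class of events with Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. The success events obtained by varying finitely many rational stopping thresholds form such a class. Define the worst-case error
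$$
\mathcal E=\sup\Big\{\big|\widehat P_{n,\delta}(A)-P_{1/\sqrt n,\,\delta\sqrt n}(A)\big|:\ n\ge n_1,\ |\delta|\sqrt n\le\bar h,\ A\in\mathcal C\Big\}.
$$

**Theorem 2.** *Assume Conditions 1–3. The following hold for every design.*

*(a) If $n_1\ge C$, then*
$$
\mathbb E\,\mathcal E\le\lambda^*\Big\{\Big(\frac{Ck^C}{n_1}\Big)^k+C\sqrt{\frac VR}\Big\}.
$$

*(b) For each $0<\eta<1/3$, the inputs can be chosen so that $\mathbb E\,\mathcal E\le\eta$, every simulated trial has at most $C\log^C(1/\eta)$ subjects, and the total number of simulated subjects is at most $CV\eta^{-2}\log^C(1/\eta)$.*

With one sample size, $\lambda^*=1$ and the bias is $O(1/n_1)$. With the two sample sizes $n_1$ and $4n_1$, $\lambda^*=5/3$ and the bias is $O(1/n_1^2)$. For comparison with part (b), direct simulation uses order $n\eta^{-2}$ subjects for a single sample size and scenario.

Because the bound is uniform, it also covers the selection in Step 4. On the event $\mathcal E\le\eta$, the returned design misses each target by at most $\eta$. Its sample size is no larger than that of any candidate meeting both targets with margin $\eta$.

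### 5.2 A Matching Lower Bound

A *black-box procedure* knows the scenario and the decision rules. It learns about the analysis only by submitting data sets and receiving their posterior summaries. It may submit any data sets, in any number. Algorithm 1 is such a procedure for one-sided hypotheses.

**Theorem 3.** *For each $k$ there is $c_k>0$ with the following property. Given sample sizes $n_1<\dots<n_k=N$, there are two analyses that satisfy Conditions 1, 2 and 3(a), with constants depending only on $k$, such that:*

- *they return identical summaries for every data set of size $n_1,\dots,n_k$;*
- *under a common scenario and decision rule, their type I error rates at $n=2N$ differ by at least $c_kN^{-k}$.*

Any black-box procedure restricted to these sample sizes therefore has expected error at least $c_kN^{-k}/2$ for one of the two analyses. This matches Theorem 2(a) when the ratios $n_i/n_1$ are fixed. The lower bound uses a non-adaptive trial, so adaptive allocation does not worsen the optimal rate.

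## 6 Examples

### 6.1 Misspecification with Temporary Censoring

Consider two arms $a\in\{0,1\}$ with hazards $\alpha(y)e^{\delta a}$ and a bounded follow-up period. Suppose $\alpha$ is integrable over that period, and is positive and analytic on some subinterval. The analysis uses an exponential working model and Gaussian priors. With a Weibull baseline, this is the model for which the method of Hagar and McGree (2026, design 4) breaks down.

Let $Y$ be the observed time, $\Delta$ the event indicator, and $\kappa=\mathbb E_0\Delta/\mathbb E_0Y$ under complete follow-up. Writing the working rates as $\kappa e^{\theta_0}$ and $\kappa e^{\theta_1}$, the loss is $\kappa Y(e^{\theta_a}-1)-\Delta\theta_a$. The features are $\Delta$ and $Y$ by arm. If stage 1 uses both arms, $\Gamma_t$ is a combination of the functions $e^{\theta_a}-1-\theta_a$ with coefficients bounded away from zero. This gives Condition 1.

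Let $\beta\ge0$ be a nonzero Gevrey bump supported where $\alpha$ is positive and analytic, away from the finitely many censoring times. Let $g_\sigma$ move an event time $y$ on arm $a$ to $y+\sigma_a\beta(y)$. The change-of-variables formula gives Condition 2 with bounded $B$.

For the hypothesis $\theta_1<\theta_0$, the two entries of $J_t$ are $w_{t,0}$ and $w_{t,1}$ multiplied by factors bounded away from zero. Condition 3(a) follows, even if later allocation probabilities equal zero or one.

### 6.2 Binary Outcomes and the Partial Likelihood

For binary outcomes with a logistic loss and Gaussian priors, Conditions 1 and 2 hold with $p=0$, provided stage 1 uses every arm. Condition 3(b) then covers allocation by the sampled probability that each arm is best, as well as arm dropping.

Suppose next that event times in a two-arm trial are recorded on a finite grid, such as days. Let $\mu$ list the event counts $e_{a,s}$ and risk-set counts $y_{a,s}$, each divided by $n$. The partial likelihood with Breslow's treatment of ties corresponds to
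$$
\mathcal L(\mu,\theta)=\sum_s\Big\{(e_{0,s}+e_{1,s})\log\frac{y_{0,s}+y_{1,s}e^\theta}{y_{0,s}+y_{1,s}}-e_{1,s}\theta\Big\}.
$$
Assume that the outcome probabilities are positive and analytic in $\delta$, that the arms coincide at $\delta=0$, and that stage 1 uses both arms. Then $\Gamma_t$ is a positive multiple of $\log(1-\bar w+\bar we^\theta)-\bar w\theta$, where $\bar w$ is the average probability of allocation to arm 1. Conditions 1 and 2 follow, so the results apply under Condition 3(b).

### 6.3 A Closed-Form Illustration

Take one arm, standard exponential outcomes, the loss $(x-1-\theta)^2/2$ and a flat prior. Declare success when the posterior probability of $\theta>0$ exceeds $\Phi(2)$, where $\Phi$ is the standard normal distribution function. At $n=100$, the type I error rate is $\Pr(\chi^2_{200}>240)\approx0.0279$. The normal approximation gives $0.0228$.

At $n_1=25$, the actual and mirror trials have rates $\Pr(\chi^2_{50}>70)\approx0.0324$ and $\Pr(\chi^2_{50}<30)\approx0.0112$. The mixture (4.2) has weights $3/4$ and $1/4$ and gives $0.0271$. Adding the sample size 9 gives $0.0277$.

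## 7 Discussion

Response-adaptive randomization does not force a new simulation at each sample size. Likelihood ratios account for the strength of the signal, and interpolation between small trials and their mirror images accounts for the remaining finite-sample effects. The resulting error bound holds to every order and is uniform over allocation rules.

The results have limits. The constants are not numerically explicit, and they may grow quickly with the number of analyses, pending subjects and posterior draws. The variance of the weights grows with $|h-h_0|$, so $h_0$ should lie near the values of interest. We have not carried out a simulation study, and a confirmatory simulation at the recommended sample size remains advisable.

The conditions also exclude nonsmooth losses, the partial likelihood with continuously recorded times, predictive probabilities computed by nested imputation, and rules that depend on realized arm counts or are updated after every subject. Establishing the accuracy of the procedure in those settings is left open.

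## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Preliminaries

Sums, products and compositions of regular maps are regular. For compositions, Faà di Bruno's formula for the $j$th derivative has at most $j^j$ terms. Each has at most $j+1$ factors, whose orders sum to at most $2j$.

The same type of bound holds for the local inverse of a regular map $f$ if $\|(Df(x))^{-1}\|\le C\langle x\rangle^C$. Indeed, the $j$th derivative of the inverse at $f(x)$ is a sum over rooted trees with $j$ labelled leaves and at least two children at each internal vertex. There are at most $(2j)^{2j}$ such trees. Each contributes fewer than $2j$ factors $(Df)^{-1}$ and derivatives of $f$ of total order less than $2j$.

We also use $\{C(j+1)\langle x\rangle\}^{C(j+1)}\le K_je^{\|x\|}$.

For independent mean-zero elements $V_i$ of a Hilbert space and $\gamma>0$, Pinelis and Sakhanenko (1986) proved
$$
\mathbb E\cosh\Big(\gamma\Big\|\sum_iV_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{\gamma\|V_i\|}-\gamma\|V_i\|\big).
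$$
Hence, for a sum of at most $\varepsilon^{-2}$ such terms with $\mathbb Ee^{c\|V_i\|}\le C$,
$$
\mathbb E\exp\Big(\gamma\Big\|\varepsilon\sum_iV_i\Big\|\Big)\le2e^{C\gamma^2}\qquad\text{when }\gamma|\varepsilon|\le c/2. \tag{A.1}
$$

### A.2 Proof of Lemma 1

For $|\varepsilon|\le c$, the function $\mathbb Ef(\varepsilon,y+\varepsilon U_0)$ satisfies bounds of the same form as $f$. We may therefore take $U_0=0$.

Let $\zeta$ be a centered Gaussian element with the covariance of $U_1$. Its exponential moments are bounded in terms of $\mathbb E\|U_1\|^2$. Define commuting operators on functions of $y$ by
$$
\mathsf Af(y)=\mathbb Ef(y+\varepsilon U_1),\qquad \mathsf Gf(y)=\mathbb Ef(y+\varepsilon\zeta).
$$
The first two moments of $U_1$ and $\zeta$ agree. Taylor's formula thus gives $\mathsf A-\mathsf G=\varepsilon^3\mathsf D$, where
$$
\mathsf Df(y)=\int_0^1\frac{(1-u)^2}2\,\mathbb E\big\{D^3f(y+u\varepsilon U_1)[U_1^{\otimes3}]-D^3f(y+u\varepsilon\zeta)[\zeta^{\otimes3}]\big\}\,du.
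$$

First suppose $\varepsilon^2\le1/\{2(L+k)\}$, and put $N=n-L\ge k$. Iterating the telescoping identity for $\mathsf A^N-\mathsf G^N$ gives
$$
\mathsf A^N=\sum_{j<k}\binom Nj\varepsilon^{3j}\mathsf D^j\mathsf G^{N-j}+\varepsilon^{3k}\mathsf D^k\sum_{i=0}^{N-k}\binom{N-1-i}{k-1}\mathsf A^i\mathsf G^{N-k-i}.
$$
Apply this to $f(\varepsilon,\cdot)$ at $y=0$. The coefficients in the last sum total $\binom Nk\le\varepsilon^{-2k}$, and $|\mathsf D^kf(y)|\le K_ke^{C\|y\|}$. By (A.1), the last term is at most $K_k|\varepsilon|^k$ in absolute value.

The $j$th term of the first sum equals
$$
\frac{\varepsilon^j}{j!}\prod_{i<j}\{1-(L+i)\varepsilon^2\}\cdot\mathbb E\,(\mathsf D^jf)\Big(\varepsilon,\sqrt{1-(L+j)\varepsilon^2}\,\zeta\Big). \tag{A.2}
$$
This expression is defined and smooth for all real $\varepsilon$ in the interval under consideration, of either sign.

Its derivatives of order at most $k$ are bounded by $K_k$. To see this, note that the derivatives of the polynomial prefactor and of the square root are so bounded. Differentiating under the expectation produces at most $K_k$ terms, involving derivatives of $f$ of order at most $4k$. Each term is bounded by
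$$
K_k\,\mathbb E\Big[\prod_{i\le j}\|V_i\|^3\,\Big(1+\|\zeta\|+\sum_{i\le j}\|V_i\|\Big)^k\exp\Big(C\|\zeta\|+C|\varepsilon|\sum_{i\le j}\|V_i\|\Big)\Big],
$$
where the $V_i$ are independent copies of $U_1$ or $\zeta$. Using $x^k\le(Ck)^ke^{cx/4}$ and independence bounds this by $K_k$.

Let $Q$ be the Taylor polynomial of degree $k-1$, at zero, of the sum of the terms (A.2). Taylor's theorem gives the claim. If instead $\varepsilon^2>1/\{2(L+k)\}$, then the expectation in the lemma, $|Q(\varepsilon)|$ and $|\varepsilon|^{-k}$ are all bounded by $K_k$. The claim again holds after enlarging $K_k$. ∎

### A.3 Proof of Lemma 2

Drop the subscript $t$ and put
$$
\ell(u)=\varepsilon^{-2}\mathcal L(\mu+\varepsilon\xi,\varepsilon u),\qquad v(u)=\varepsilon^{-2}\Gamma(\varepsilon u),\qquad I_{\Theta'}=\int_{\Theta'}\pi(\varepsilon u)e^{-\ell(u)}du.
$$
The integrand is zero when $\varepsilon u\notin\Omega$, so we consider only $\varepsilon u\in\Omega$. The posterior probability is $I_{\Theta'}/I_{\mathbb R^d}$.

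Fix a closed ball of radius $r_0\le1$ about zero on which $\pi\ge\pi(0)/2$. Condition 1 and Grönwall's inequality bound $\Gamma$ on this ball. Both $\mathcal L$ and $D\mathcal L$ vanish at $(\mu,0)$. For $|\varepsilon u|\le r_0$, therefore,
$$
\ell(u)=\int_0^1(1-s)\,D^2\mathcal L(\mu+s\varepsilon\xi,s\varepsilon u)[(\xi,u)^{\otimes2}]\,ds. \tag{A.3}
$$
This extends $\ell$ smoothly to $\varepsilon=0$, where it equals $u^\top Hu/2+u^\top G\xi$. That gives the stated normal distribution. It also extends $v$, which is the case $\xi=0$.

*Size of the loss.* Condition 1 gives $v(u)\ge c\min(|u|^2,|u|/|\varepsilon|)$. Since $D_\mu\mathcal L(\cdot,0)=0$, and $1+\Gamma\le C\Gamma$ outside the ball,
$$
|\ell-v|\le\begin{cases}C\langle\xi\rangle|u|,&|\varepsilon u|\le r_0,\\ C|\varepsilon|\langle\xi\rangle v,&|\varepsilon u|>r_0.\end{cases} \tag{A.4}
$$
Take $C_1$ large, and then require $|\varepsilon|\langle\xi\rangle$ to be small. For $|u|>C_1\langle\xi\rangle$ we obtain $\ell\ge v/2$ and $v\ge c|u|$. For $|u|\le C_1\langle\xi\rangle$ we obtain $|\varepsilon u|\le r_0$ and $v\le C\langle\xi\rangle^2$.

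*Derivatives.* With derivatives taken in $(\varepsilon,\xi)$,
$$
\|D^j\ell\|\le K_j(\langle\xi\rangle+|u|)^{j+2}(1+v).
$$
For $|\varepsilon u|\le r_0$ this follows from (A.3). Otherwise it follows by direct differentiation, using $|\varepsilon|^{-1}\le|u|/r_0$. Since $|u|\le C(1+v)$, we conclude that
$$
\|D^j\{\pi(\varepsilon u)e^{-\ell(u)}\}\|\le\{C(j+1)(\langle\xi\rangle+v)\}^{C(j+1)}e^{-\ell(u)}. \tag{A.5}
$$
The right side decays exponentially in $|u|$, locally uniformly in $(\varepsilon,\xi)$. We may therefore differentiate under the integral.

*Integration.* Write $N_j=\{C(j+1)\langle\xi\rangle\}^{C(j+1)}$. On $|u|\le C_1\langle\xi\rangle$ the prior is bounded below, so this part of the integral of (A.5) over $\Theta'$ is at most $N_jI_{\Theta'}$. The remaining part is at most
$$
N_j\int_{|u|>C_1\langle\xi\rangle}e^{-v/4}du\le CN_je^{-cC_1\langle\xi\rangle}.
$$
If $\Theta'$ is $\mathbb R^d$ or a half-space through zero, integration over the unit ball gives $I_{\Theta'}\ge ce^{-C\langle\xi\rangle}$, with constants free of $C_1$. For large $C_1$ we thus have $\|D^jI_{\Theta'}\|\le N_jI_{\Theta'}$ for these sets. For any Borel set we have $\|D^jI_{\Theta'}\|\le N_jI_{\mathbb R^d}$.

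Finally, (A.4) gives $I_{\mathbb R^d}\le e^{C\langle\xi\rangle^2}$. Faà di Bruno's formula now shows that $I_{\Theta'}/I_{\mathbb R^d}$ is regular, and that $\log I_{\Theta'}$ is regular for half-spaces. The logit is the difference of two such logarithms. ∎

## Appendix B. Proofs of Lemma 3 and Theorem 1

### B.1 Proof of Lemma 3

We give the argument under Condition 3(a), and describe the simpler case 3(b) at the end.

*Step 1: construction.* Let $O_t=J_t^\top(J_tJ_t^\top)^{-1}$. This is a bounded right inverse of $J_t$ that depends only on $w_1,\dots,w_t$. At stage $t$, independently draw $s_t\in\mathbb R^q$ from a fixed Gevrey density supported in $|s_t|\le T^{-1/2}$. Put
$$
\sigma_t=\varepsilon O_ts_t,\qquad v_t=(\varepsilon h,\sigma_t).
$$
For each subject assigned to arm $a$, draw $X'$ from $e^{\Lambda(\cdot,v_t)}F_{0,a}$ and set $X=g_{\sigma_t}X'$. By Condition 2, this produces exactly the required trial. The vector $s=(s_1,\dots,s_T)$ has a Gevrey density $\beta$ supported in the unit ball.

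Let $\mathcal G$ be the separable Hilbert space of smooth maps $y:\mathcal B\to\mathcal H\times\mathcal H\times\mathbb R$ whose third coordinate vanishes at zero, with norm
$$
\|y\|^2=\sum_{j\ge0}2^{-j}K_j^{-2}\int_{\mathcal B}\|D^jy\|^2.
$$
Here derivatives carry Hilbert–Schmidt norms, and $K_j$ is a sequence for which Condition 2 holds in these norms. Sobolev embedding gives $\sup_{\mathcal B}\|D^jy\|\le K_j\|y\|$ after enlarging $K_j$. The evaluation map $(y,v)\mapsto y(v)$ is therefore regular.

Give each subject of stage $t$ the mark
$$
y(\delta,\sigma)=\big(\phi_{t,l}(g_\sigma X'),\ \phi(g_\sigma X'),\ \Lambda(X',\delta,\sigma)\big),
$$
with $\phi$ in place of $\phi_{t,l}$ unless the subject is among the last $L$. Its norm is at most $CB(X')$. Let $\bar y_t$ be the mean mark of a subject outside the last $L$ when $X'\sim\sum_aw_{t,a}F_{0,a}$. Define
$$
Y_t=\varepsilon\sum_{\text{stage }t}(y-\bar y_t),\qquad Y=(Y_1,\dots,Y_T).
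$$

Then $S_t/n=\mu_t+\varepsilon\xi_t$, where
$$
\xi_t=\sum_{r\le t}\Big[m_r\frac{\bar y_r(v_r)-\bar y_r(0)}\varepsilon+Y_r(v_r)\Big]. \tag{B.1}
$$
In (B.1) we take the first coordinate for $r=t$ and the second for $r<t$. The likelihood ratio $W_t$ of the stage-$t$ variables $X'$, relative to sampling from $F_{0,a}$, is determined by the third coordinates:
$$
\log W_t=\varepsilon^{-2}m_t\bar y_t^{(3)}(v_t)+\varepsilon^{-1}Y_t^{(3)}(v_t). \tag{B.2}
$$
Since $\mathbb E_{0,a}e^{\Lambda(X,v)}=1$ and $|\Lambda(x,v)|\le CB(x)|v|$, the function $\bar y_t^{(3)}$ vanishes to second order at zero. Taylor's formula with integral remainder now removes the negative powers of $\varepsilon$ from (B.1) and (B.2). Both are regular functions of $(\varepsilon,Y,s)$ for $|\varepsilon|\le c$ and $|s|<2$, and
$$
\|\xi_t\|\le C\langle Y\rangle,\qquad|\log W_t|+|\partial_h\log W_t|\le C\langle Y_t\rangle. \tag{B.3}
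$$

Condition on the earlier stages and on $s_t$, and change measure using $W_t$. By (B.3) and (A.1), with the last $L$ marks treated separately, the conditional expectation of $e^{\gamma\|Y_t\|}$ is bounded. Iterating over stages gives, for every design and each fixed $\gamma$,
$$
\mathbb Ee^{\gamma\|Y\|}\le C_\gamma\qquad(|\varepsilon|\le c_\gamma). \tag{B.4}
$$

*Step 2: the summaries determine $s$.* Fix $w$. By Lemma 2 and (B.1), $Z=Z(\varepsilon,Y,s)$ is regular on $\{|\varepsilon|\langle Y\rangle<c,\ |s|<2\}$. At $\varepsilon=0$ its coordinates are
$$
\psi\Big(-b_j^\top H_t^{-1}G_t\xi_t\Big/\sqrt{b_j^\top H_t^{-1}b_j}\Big),\qquad\psi=\mathrm{logit}\circ\Phi,
$$
and $\inf\psi'>0$. At $\varepsilon=0$, the vector $(b_j^\top H_t^{-1}G_t\xi_t)_{t,j}$ is affine in $s$. Its matrix is bounded and block lower triangular, with diagonal blocks $m_tJ_tO_t=m_tI$. Hence, at $\varepsilon=0$,
$$
|Z(\varepsilon,Y,s)-Z(\varepsilon,Y,s')|\ge c|s-s'|\qquad(|s|,|s'|<2). \tag{B.5}
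$$
Regularity gives $\|\partial_sZ(\varepsilon,Y,s)-\partial_sZ(0,Y,s)\|\le C|\varepsilon|\langle Y\rangle^C$. For a large integer $C_2$, regularity and (B.5) therefore both hold throughout the region $C_2|\varepsilon|(1+\|Y\|^2)^{C_2}<1$, with a smaller $c$.

Choose a Gevrey function $\chi_0$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported inside $(-1,1)$. Set
$$
\chi=\chi_0\big(C_2\varepsilon(1+\|Y\|^2)^{C_2}\big).
$$
Markov's inequality and (B.4) give
$$
\mathbb E(1-\chi)\le(2C_2|\varepsilon|)^k\,\mathbb E(1+\|Y\|^2)^{C_2k}\le K_k|\varepsilon|^k,
$$
which proves (a).

*Step 3: the density.* Still with $w$ fixed, let $\mathbb E^0$ denote expectation when each $X'$ is drawn from $F_{0,a}$. Under this law $s$ and $Y$ are independent. By (B.5), where $\chi\neq0$ the equation $Z(\varepsilon,y,s)=z$ has at most one solution $s_z$ with $|s_z|<2$. Define
$$
f_z(\varepsilon,y)=\chi\,\frac{\beta(s)\prod_tW_t}{|\det\partial_sZ|}\bigg|_{s=s_z},
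$$
and put $f_z=0$ if there is no solution or $\chi=0$. Changing variables from $s$ to $z$ shows that the measure in (b) has density
$$
p_{\varepsilon,h}(z\mid w)=\mathbb E^0f_z(\varepsilon,Y).
$$

The function $f_z$ is smooth. Within the region of Step 2, the set on which $s_z$ exists is open, and $s_z$ is smooth there by the implicit function theorem. Its subset on which $|s_z|\le1$ is relatively closed, and $f_z$ vanishes off that subset. The factor $\chi$ permits extension by zero outside the region.

Apply Section A.1 to the inverse of $(\varepsilon,y,s)\mapsto(\varepsilon,y,Z)$. The determinant is bounded below by (B.5), and $\prod_tW_t\le e^{C\langle y\rangle}$ by (B.3). Moreover, $\langle z\rangle\le C\langle y\rangle^C$ on the support of $f_z$. Consequently
$$
\|D^jf_z(\varepsilon,y)\|\le K_je^{C\|y\|}\langle z\rangle^{-qT-1}, \tag{B.6}
$$
uniformly in $w$ and $h$.

Form $n-L$ blocks of subjects, each containing $m_t$ subjects from every stage $t$ and none of the last $L$ subjects of any stage. Let $U_i\in\mathcal G^T$ hold the stagewise sums of $y-\bar y_t$ over block $i$. Let $U_0$ hold the corresponding sums over the remaining $m_tL$ subjects of each stage. Then $Y=\varepsilon\sum_{i=0}^{n-L}U_i$. Under $\mathbb E^0$, the $U_i$ satisfy the assumptions of Lemma 1, and their laws do not depend on $\varepsilon$. Applying that lemma to $\langle z\rangle^{qT+1}f_z$ proves (b).

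*Step 4: adaptive allocation.* Run the adaptive trial and the trial with fixed allocation $w$ from the same random numbers. They agree until the rule first departs from $w$. The event $\{w(Z)=w\}$ is thus the same in both trials, and on it they have the same $Z$ and $\chi$. Summing over the finitely many values of $w$ proves (c).

Under Condition 3(b), omit $s$, put $\sigma_t=0$, and define $\chi$ by the same formula. Take
$$
f_z=\chi\prod_tW_t\Pr(Z_t=z_t\mid S_t).
$$
Each conditional probability is a product of $M$ posterior probabilities of fixed Borel sets for $\theta/\varepsilon$, so it is regular by Lemma 2. Since $z$ ranges over a finite set, (B.6) holds. The rest of the proof is unchanged. ∎

### B.2 Proof of Theorem 1

By conditioning on its independent randomization, we may assume that the design is non-randomized. Suppose first that it takes finitely many values. Parts (a) and (c) of Lemma 3 give
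$$
\Big\|\sum_i\lambda_iP_{\varepsilon_i,h}\Big\|_{\mathrm{TV}}\le K_k\sum_i|\lambda_i||\varepsilon_i|^k+\int\Big|\sum_i\lambda_i\,p_{\varepsilon_i,h}(z\mid w(z))\Big|\,dz.
$$
At each $z$, the allocation $w(z)$ is the same for every $i$. The weights $\lambda_i$ therefore annihilate the polynomial in Lemma 3(b), and the integrand is at most $K_k\langle z\rangle^{-qT-1}\sum_i|\lambda_i||\varepsilon_i|^k$. Integrating and using $K_k\le(Ck^C)^k$ proves (4.1). The constant does not depend on the number of values taken by the design.

For a general design, round each $w_t$ to a finite net of $\mathcal A_t$. Coupling the assignments shows that $P_{\varepsilon_i,h}$ changes in total variation by at most $C\varepsilon_i^{-2}$ times the mesh of the net. Letting the mesh tend to zero proves (4.1).

For (4.2), apply (4.1) with $k=2$ at the points $n^{-1/2}$ and $\pm n_1^{-1/2}$, and enlarge $C$. ∎

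## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

(a) For fixed $\varepsilon_i$, the conditional laws of the assignments and posterior draws, given the preceding history, do not depend on $h$. Hence $W_{i,r}(h)$ is the likelihood ratio of the whole trial, and
$$
e_i(h,A)=\frac1R\sum_rW_{i,r}(h)\,\mathbb I\{Z_{i,r}\in A\}-P_{\varepsilon_i,h}(A)
$$
has mean zero.

Step 1 of Section B.1 remains valid with $\sigma_t=0$. By (B.3) and (B.4), $\sup_{|h|\le\bar h}\{W_{i,r}(h)+|\partial_hW_{i,r}(h)|\}$ has second moment at most $C$.

For a square-integrable weight $W$ and $R$ independent copies of $(W,Z)$, the maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives
$$
\mathbb E\sup_{A\in\mathcal C}\Big|\frac1R\sum_rW_r\mathbb I\{Z_r\in A\}-\mathbb E[W\mathbb I\{Z\in A\}]\Big|\le C\sqrt{V\,\mathbb EW^2/R}.
$$
Apply this to both terms on the right of
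$$
\sup_h|e_i(h,A)|\le|e_i(h_0,A)|+\int_{-\bar h}^{\bar h}|\partial_he_i(h,A)|\,dh.
$$
We obtain $\mathbb E\sup_{h,A}|e_i(h,A)|\le C\sqrt{V/R}$. The contribution of simulation error to $\mathbb E\,\mathcal E$ is at most $\lambda^*\,\mathbb E\max_i\sup_{h,A}|e_i(h,A)|$, and we now remove the maximum over $i$ from this bound where needed.

For fixed $k$, the maximum is at most the sum of the $2k$ terms. To keep the dependence on $k$ explicit, we use
$$
\sup_{n,h,A}\Big|\sum_i\lambda_i(n^{-1/2})e_i(h,A)\Big|\le\sum_i\Big(\max_{|\varepsilon|\le n_1^{-1/2}}|\lambda_i(\varepsilon)|\Big)\sup_{h,A}|e_i(h,A)|.
$$
The simulation error is therefore at most $2k\lambda^*C\sqrt{V/R}$, with $C$ free of $k$. Thus the constant multiplying $\sqrt{V/R}$ in Theorem 2(a) is to be read as $Ck$. It is the one exception to the convention of Section 3.2, and part (b) below accounts for it.

Lagrange interpolation reproduces polynomials of degree less than $2k$. Theorem 1 with order $2k$ thus bounds the bias by
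$$
(1+\lambda^*)\{C(2k)^C\}^{2k}n_1^{-k}.
$$
Since $\lambda^*\ge1$, we conclude, with $C$ free of $k$, that
$$
\mathbb E\,\mathcal E\le\lambda^*\Big\{\Big(\frac{Ck^C}{n_1}\Big)^k+Ck\sqrt{\frac VR}\Big\}. \tag{C.1}
$$

(b) Put $k=\lceil\log(4/\eta)\rceil$ and $x_i=\cos\{(2i-1)\pi/(4k)\}$ for $i=1,\dots,k$. Every polynomial $Q$ of degree less than $2k$ satisfies, on $[-1,1]$,
$$
\|Q\|_\infty\le(1+\log2k)\max_i|Q(\pm x_i)|,\qquad\|Q'\|_\infty\le4k^2\|Q\|_\infty.
$$
These are the Lebesgue bound for Chebyshev nodes and Markov's inequality (Rivlin, 1974).

Choose $N$ to be polynomial in $k$, with $N\ge4k^2(1+\log2k)$ and $Ck^C/N\le e^{-2}$, where $C$ is the constant in (C.1). Set $n_i=\lceil N/x_i^2\rceil$. Then $N\le n_i\le4k^2N+1$ and $|\sqrt{N/n_i}-x_i|\le1/(2N)$. The two polynomial inequalities imply
$$
\|Q\|_\infty\le2(1+\log2k)\max_i\big|Q\big(\pm\sqrt{N/n_i}\big)\big|.
$$
In particular, the $n_i$ are distinct and $\lambda^*\le2(1+\log2k)$.

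The bias term in (C.1) is at most $2(1+\log2k)e^{-2k}\le\eta/2$. Taking $R=\lceil CVk^2(1+\log2k)^2\eta^{-2}\rceil$ makes the other term at most $\eta/2$. There are $2kR$ trials, each with at most $(4k^2N+1)\sum_tm_t$ subjects. ∎

### C.2 Proof of Theorem 3

Take one arm, one stage, $m_1=1$, $L=0$ and $X\sim\mathcal N(\delta,1)$. For $\theta=(\theta_0,\dots,\theta_{k+1})$, use the loss $|\theta|^2/2-x\theta_0$. Give the coordinates independent priors $\theta_0\sim\mathcal N(0,1)$ and $\theta_l\sim\mathcal N(0,1/l)$ for $l\ge1$. The hypothesis is
$$
\theta_0+\sum_{l=1}^{k+1}a_l\theta_l>0,\qquad a_l^2\in[1/2,3/2].
$$
The conditions hold with $\phi(x)=(1,x)$, $g_\sigma x=x+\sigma$ and $\Lambda=(\delta-\sigma)x-(\delta-\sigma)^2/2$. In particular, $J_1=-1$. The posterior probability of the hypothesis is
$$
\Phi\Big(\frac{\sum_iX_i}{(n+1)\sqrt{v(n)}}\Big),\qquad v(n)=\frac1{n+1}+\sum_{l=1}^{k+1}\frac{a_l^2}{n+l}.
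$$

Define $\gamma_1,\dots,\gamma_{k+1}$ by the partial fraction decomposition
$$
\sum_{l=1}^{k+1}\frac{\gamma_l}{n+l}=\frac1{2(k+2)^kN^k}\cdot\frac{\prod_{j=1}^k(n-n_j)}{\prod_{l=1}^{k+1}(n+l)}.
$$
Evaluating residues and using $l+n_j\le(k+2)N$ gives $|\gamma_l|\le1/2$. Let the first analysis have $a_l^2=1$ and the second have $a_l^2=1+\gamma_l$. Their functions $v$ agree at $n_1,\dots,n_k$, so their summaries agree on every data set of those sizes.

At $n=2N$, the two values of $v$ differ by at least a constant times $N^{-k-1}$. With success threshold $\Phi(2)$, the type I error rate is
$$
1-\Phi\Big(2\sqrt{(n+1)^2v(n)/n}\Big).
$$
For both analyses, $(n+1)^2v(n)/n$ lies in a compact subset of $(0,\infty)$ that depends only on $k$. Its two values differ by at least a constant times $N^{-k}$. The mean value theorem completes the proof. ∎

## References

Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

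Bergström, H. (1951). On asymptotic expansions of probability functions. *Skandinavisk Aktuarietidskrift* 34, 1–34.

Bickel, P. J. and J. A. Yahav (1988). Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association* 83, 387–393.

Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 469–505.

Gentile, S., D. E. Schwartz, R. Saha, and L. Trippa (2026). Q-approximation of operating characteristics of clinical trial designs. arXiv:2603.20022.

Golchi, S. and J. Willard (2023). Estimating the sampling distribution of posterior decision summaries in Bayesian clinical trials. arXiv:2306.09151.

Götze, F. (1981). On Edgeworth expansions in Banach spaces. *Annals of Probability* 9, 852–859.

Hagar, L. and J. M. McGree (2026). Computationally efficient experimental design with generalized posteriors. arXiv:2605.00379.

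Hagar, L. and N. T. Stevens (2025). An economical approach to design posterior analyses. *Journal of the American Statistical Association*.

Hall, P., M. A. Martin, and S. Sun (1999). Monte Carlo approximation to Edgeworth expansions. *Canadian Journal of Statistics* 27.

He, Z., F. Yu, S. Cro, and L. Billot (2026). Rapid evaluation and calibration of Bayesian group sequential designs via conjugate-mixture semi-simulation. arXiv:2607.22900.

Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Park, Y. and N. Yoshida (2023). Asymptotic expansion for batched bandits. arXiv:2304.04170.

Pinelis, I. F. and A. I. Sakhanenko (1986). Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications* 30, 143–148.

Politis, D. N., J. P. Romano, and M. Wolf (2000). Subsampling, symmetrization, and robust interpolation. *Communications in Statistics – Theory and Methods* 29.

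Rivlin, T. J. (1974). *The Chebyshev Polynomials*. Wiley.

Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Annals of Statistics* 4, 673–684.

Thall, P. F. and J. K. Wathen (2007). Practical Bayesian adaptive randomisation in clinical trials. *European Journal of Cancer* 43, 859–866.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
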